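# Characterizing the stationary dynamics that noise-driven RNNs can reconstruct without exploding gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent neural network (RNN) that reconstructs a dynamical system should reproduce its long-term behavior, and should also have gradients that stay bounded over time. We determine exactly when both demands can be met. We consider RNNs of any architecture that run freely on white noise in a stationary regime. Their response to small state perturbations must be bounded in probability, uniformly in the time lag. Error is measured along infinite trajectories, in Ornstein's $\bar d$ distance.

A stationary process can be approximated by such networks if and only if it is a stationary function of white noise and of countably many oscillators with fixed frequencies. For ergodic processes of finite entropy, this means being isomorphic to a Bernoulli shift times a rotation. The whole class is attained by piecewise-linear RNNs with a linear memory subsystem and one ReLU layer, whose Jacobians have norm between $1$ and $1+\varepsilon$ at every lag. The class contains the Lorenz attractor, so chaotic data do not force gradients to diverge in time. It excludes some non-chaotic slow–fast systems, for which we prove a polynomial lower bound on gradient growth. For observables of independent Bernoulli or quasi-periodic flows, network size can be chosen independently of all time scales.

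## 1 Introduction

Dynamical systems (DS) reconstruction seeks a generative model that, left to run by itself, behaves like the system that produced the data. RNNs can approximate any smooth flow over a finite horizon (Funahashi & Nakamura, 1993). Over long horizons, however, their gradients tend to vanish or explode (Bengio et al., 1994), and constraints that prevent this also restrict the dynamics.

Schmidt et al. (2021) proposed a way out. They divide a stochastic piecewise-linear RNN (PLRNN) into a memory subsystem, regularized toward a manifold attractor, and a free computational subsystem. They bound the Jacobians from above and below when the computational subsystem converges to a fixed point or cycle. Separately, they argue that the architecture remains dynamically universal. This leaves open how much universality survives *while the gradient bounds hold*.

The current view is that little does. Mikhaeil et al. (2022) proved that an RNN with a chaotic attractor has exploding gradients, and explosion has since been regarded as unavoidable for chaotic data (Durstewitz et al., 2026; Hess et al., 2026). These gradient analyses do not exploit the process noise, which is part of the generative model.

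Noise changes the problem. A typical orbit of the map $x\mapsto 2x \bmod 1$ is $x_t=\sum_{k\ge1}2^{-k}b_{t+k}$, with independent fair bits $b_t$. A shift register that draws each bit $n$ steps in advance stays within $2^{-n}$ of a true orbit forever. Yet it forgets every perturbation after $n$ steps.

Here we answer the question for stationary, free-running networks, with error measured in $\bar d$.

- **Theorem 1** identifies the processes that can be reconstructed without exploding gradients. It also shows that the architecture of Schmidt et al. reaches all of them, once its memory units may rotate as well as stand still. No other architecture does better.
- **Theorem 2** shows that slightly detuned manifold attractors make network size independent of the time scales, for targets built from independent Bernoulli or quasi-periodic flows.
- **Theorem 3** bounds gradient growth from below for targets of zero entropy, whatever noise is used. If a slow phase sets the frequency of a fast oscillator, every accurate locally Lipschitz network with $M$ units has gradients of order at least $T^{1/M}$ over $T$ steps.

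These are results about representation. They concern the law of the observed trajectories, and make no claim about training.

## 2 Related work

*Dynamical systems reconstruction.* Reconstructions are usually judged by state space distributions and power spectra (Koppe et al., 2019; Schmidt et al., 2021). Time-uniform approximation theorems are available under fading memory or stability assumptions on the target (Boyd & Chua, 1985; Bishop, 2022). The use of linear filters followed by a static nonlinearity goes back to Wiener (1958); see Gonon & Ortega (2020) and Orvieto et al. (2024) for modern versions. Ornstein & Weiss (1991) emphasized that chaotic systems can be matched for all time by simple random processes. Our constructions combine these last two ideas. The main new point is the converse, which holds for every architecture.

*Long-range dependency problems in RNNs.* Schmidt et al. (2021) and Mikhaeil et al. (2022) relate gradients to the attractors of the network. We relate them to the process being modeled. Teacher forcing damps the Jacobians during training (Hess et al., 2023; 2026), whereas our bounds concern the freely running model. Park et al. (2023) single out continuous and quasi-periodic attractors as carriers of persistent gradients. The same two structures emerge from our classification.

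*Ergodic theory.* For deterministic systems, stability in the time average characterizes discrete spectrum (Ferenczi, 1997; Huang et al., 2021). Forgetting the past in the time average characterizes Bernoulli processes (Ornstein, 1974). Rudolph (1978) classified the isometric extensions of Bernoulli shifts. We assume no such extension structure, and no ergodicity. Our block approximation follows the idea of Shields (1979). Our closure argument adapts the copying method of Ornstein (1974) and Thouvenot (1975a), and is proved in full. Theorem 3 uses the covering numbers of Ferenczi (1997) and Katok & Thouvenot (1997).

## 3 Model formulation and theoretical analysis

### 3.1 Basic model formulation

All processes are indexed by $\mathbb Z$ and take values in standard Borel spaces. *White noise* means any i.i.d. process $\Xi=(\xi_t)$. An RNN is a system

$$z_t=F(z_{t-1},\xi_t),\qquad y_t=G(z_t), \tag{1}$$

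with $z_t\in\mathbb R^M$, $y_t\in\mathbb R^N$, and measurable $F$ and $G$. This covers deterministic and stochastic vanilla RNNs, LSTMs, GRUs, and state space models with output feedback. Observation noise can be absorbed into the state.

Each network comes with a stationary regime: $(Z,\Xi)$ is stationary, and $\xi_t$ is independent of $(z_s,\xi_s)_{s<t}$. The law $\mu$ of $z_0$ need not be ergodic, so multistability is allowed. We write $\Phi_T(z)$ for the state reached from $z$ under $\xi_1,\dots,\xi_T$.

**Definition 1.** The RNN has *non-exploding gradients* if, for $\mu$-almost every $z$ and every $\delta>0$, there are $r>0$ and $L<\infty$ such that

$$\mathbb P\big(\|\Phi_T(z')-\Phi_T(z)\|>L\|z'-z\|\big)\le\delta\qquad\text{for all }T\ge1,\ \|z'-z\|<r. \tag{2}$$

This is weaker than a uniform bound on Jacobian products. For locally Lipschitz networks, it suffices that $\sup_T\mathbb E\|\partial z_T/\partial z_0\|$ be bounded near $\mu$-almost every state (Lemma 1 and Markov's inequality).

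The PLRNN is the special case

$$z_t=Az_{t-1}+W\phi(z_{t-1})+h+\xi_t,\qquad y_t=B\phi(z_t). \tag{3}$$

Here $A$ is diagonal, $W$ is off-diagonal, $\phi$ is the ReLU, and $\xi_t\sim\mathcal N(0,\Sigma)$. The matrix $\Sigma$ is diagonal and may have zero entries. On a set $I$ of units, the manifold attractor penalty of Schmidt et al. is

$$\mathrm L_{\rm reg}(I)=\sum_{i\in I}\Big[(A_{ii}-1)^2+\sum_jW_{ij}^2+h_i^2\Big]. \tag{4}$$

### 3.2 Oscillators and layered networks

An *oscillator bank* is a stationary process $U$ with countably many coordinates in the closed complex unit disc, such that

$$u_{j,t+1}=\lambda_ju_{j,t},\qquad |\lambda_j|=1.$$

The frequencies $\lambda_j$ are constants, while amplitudes and phases may be random and dependent. A coordinate with $\lambda_j=1$ is a position on a manifold attractor.

A process $X$ is a *code* of a process $V$ if $x_t=f((v_{t+s})_{s\in\mathbb Z})$ for one measurable $f$. Codes of white noise are called *Bernoulli processes*.

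**Definition 2.** The class $\mathcal C$ consists of the processes that are equal in law to a code of $(U,\Xi)$, where $U$ is an oscillator bank and $\Xi$ is independent white noise. For a set $\Gamma\ni1$, the subclass $\mathcal C_\Gamma$ requires all $\lambda_j\in\Gamma$.

A *layered PLRNN* is a network (3) with noise units $n$, oscillator units $o$, leaky integrators $q$, and computational units $p$:

$$\begin{aligned}
n_t&=h_n+\xi_t, & o_t&=A_oo_{t-1}+W_o\phi(o_{t-1})+h_o,\\
q_t&=A_qq_{t-1}+W_q\phi(n_{t-1})+h_q,\quad & p_t&=W_p\phi(o_{t-1},q_{t-1})+h_p .
\end{aligned} \tag{5}$$

The output is $y_t=B\phi(p_t)$, and the diagonal of $A_q$ lies in $(0,1)$. The matrix $Q=A_o+W_o$ is a direct sum of planar rotations, and $h_o=2(I-Q)\mathbf 1$.

The network operates in the open, convex, forward-invariant set $\mathcal O$ where each oscillator pair is at distance less than $2$ from $(2,2)$. There $\phi(o)=o$, so the recurrence of the *memory subsystem* $(o,q)$ is affine.

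### 3.3 Performance measure

A *joining* of stationary processes is a jointly stationary coupling. With $\rho(x,y)=\min\{1,\|x-y\|\}$, put

$$\bar d(X,Y)=\inf_{\text{joinings}}\mathbb E\,\rho(x_0,y_0) \tag{6}$$

(Ornstein, 1974; Gray et al., 1975). By the ergodic theorem, small $\bar d$ means that generated trajectories can be paired with true ones so that the expected error, averaged over infinite time, is small. The *mean squared error* is defined in the same way with $\|x_0-y_0\|^2$.

Convergence in $\bar d$ implies weak convergence of the state space distribution in every delay embedding. The mean squared error also controls power spectra. For scalar processes with spectral densities $s_X,s_Y$ relative to a common measure, the Cauchy–Schwarz inequality for the cross-spectrum gives

$$\int(\sqrt{s_X}-\sqrt{s_Y})^2\le\mathbb E(x_0-y_0)^2 .$$

A finite-horizon criterion could not detect the limits studied here. Restarting any stationary process at rare random times gives a Bernoulli process with almost the same statistics on any fixed window.

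### 3.4 Theoretical analysis

Our first theorem determines what can be reconstructed, and by which architecture.

**Theorem 1.** *For a stationary process $X$ in $\mathbb R^N$, the following are equivalent.*

*(a) For every $\varepsilon>0$, some RNN (1) with non-exploding gradients has output $Y$ with $\bar d(X,Y)<\varepsilon$.*

*(b) For every $\varepsilon>0$, some layered PLRNN has output $Y$ with $\bar d(X,Y)<\varepsilon$ and satisfies*

$$1\le\Big\|\frac{\partial z_T}{\partial z_t}\Big\|_2\le1+\varepsilon\qquad\text{for all }T>t,\text{ all }z_t\in\mathcal O\text{ and all noise values.} \tag{7}$$

*(c) $X\in\mathcal C$.*

*If these hold and $\mathbb E\|x_0\|^2<\infty$, the mean squared error in (b) can also be made less than $\varepsilon$. If $X$ is ergodic and has finite entropy, the conditions are further equivalent to:*

*(d) $X$ is isomorphic to the product of a Bernoulli shift and an ergodic rotation of a compact abelian group, where either factor may be trivial.*

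*Proof.* See Suppl. sect. 6.1.5. $\square$

The implication from (a) to (c) rests on a distance between latent states, which compares the laws of their futures. This distance turns out to be conserved by the dynamics, and its spectral decomposition produces the oscillators. Everything else in the state can be resampled from time to time at almost no cost.

The constant $1+\varepsilon$ in (7) is obtained by rescaling units. The substance of (7) is its uniformity in the lag. The number of units and the readout weights depend on $X$ and $\varepsilon$. The next theorem gives conditions under which they do not depend on the time scales.

**Theorem 2.** *Let $\Theta^1,\dots,\Theta^k$ be probability-preserving flows. Assume each is isomorphic to the product of a Bernoulli flow and a linear flow on a torus, where either factor may be trivial. Draw $v_1,\dots,v_k$ independently from their invariant measures. For a square-integrable $f$, put*

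$$x^\tau_t=f\big(\Theta^1_{t/\tau_1}v_1,\dots,\Theta^k_{t/\tau_k}v_k\big),\qquad\tau\in[1,\infty)^k .$$

*For every $\varepsilon>0$ there are $M,K<\infty$ such that, for every $\tau$, a layered PLRNN with $M$ units satisfies (7) and reconstructs $X^\tau$ with mean squared error less than $\varepsilon$. The parameters $W_p,h_p,B$ do not depend on $\tau$. The memory units split into groups $I_1,\dots,I_k$ with $\mathrm L_{\rm reg}(I_i)\le K/\tau_i$.*

*Proof.* See Suppl. sect. 6.1.6. $\square$

Finally, we quantify explosion. Let $\rho_T$ be the average of $\rho$ over $T$ time steps. Let $S_T(\delta)$ be the least number of fixed sequences $w^1,w^2,\ldots\in(\mathbb R^N)^T$ with $\mathbb E\min_i\rho_T(x_{1:T},w^i)\le\delta$.

**Theorem 3.** *Let $X$ be stationary with zero entropy. Suppose an RNN with $M$ units, locally Lipschitz $F(\cdot,\xi)$ and $G$, and arbitrary white noise satisfies $\bar d(X,Y)<\varepsilon$. Let $\mathcal B$ be an open ball of radius $R$ with $\mu(\mathcal B)\ge1-\varepsilon$, and put*

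$$L(T)=\operatorname*{ess\,sup}_{z_0\in\mathcal B}\ \frac1T\sum_{t=1}^T\mathbb E\Big\|\frac{\partial y_t}{\partial z_0}\Big\|_2,$$

*where the essential supremum refers to Lebesgue measure. Then, for all $T$,*

$$R\,L(T)\ \ge\ \frac\varepsilon2\Big(S_T(3\varepsilon)^{1/M}-1\Big). \tag{8}$$

*Proof.* See Suppl. sect. 6.1.7. $\square$

The product $R\,L(T)$ is unchanged when the latent state is multiplied by a constant.

## 4 Consequences for specific systems

### 4.1 Chaotic, noisy and multistable systems

**Corollary 1.** *Every measurable observable of the following systems satisfies Theorem 1(b):*

1. *a $C^2$ diffeomorphism of a compact manifold, with an ergodic SRB measure that has no zero Lyapunov exponent;*
2. *the classical Lorenz attractor with its physical measure, sampled at any fixed step;*
3. *a periodic or quasi-periodic motion;*
4. *a stationary Markov chain $z_t=f(z_{t-1})+\xi_t$ with continuous $f$ and nondegenerate Gaussian noise;*
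5. *any countable mixture of these.*

*Proof.* See Suppl. sect. 6.1.8. $\square$

Item 4 includes every stationary PLRNN with noise on all units, however large its Lyapunov exponents. This is consistent with the theorem of Mikhaeil et al. (2022), because the approximating networks are not themselves chaotic. They draw from the noise the information that the true system produces by stretching.

### 4.2 Dynamical systems with different time scales

Theorem 2 covers, for example, any square-integrable function of a fast oscillation and an independent, arbitrarily slow Lorenz system. Coupling between time scales can change the outcome. Consider

$$\omega_{t+1}=\omega_t+1/\tau,\qquad\psi_{t+1}=\psi_t+\omega_t\pmod{2\pi},\qquad x_t=(\cos\psi_t,\sin\psi_t), \tag{9}$$

with $(\omega_0,\psi_0)$ uniform on the torus. A slow phase sets the frequency of a fast one, and all Lyapunov exponents vanish.

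**Corollary 2.** *Let $X$ be given by (9), with any $\tau\in[1,\infty]$. Every network as in Theorem 3 with $\varepsilon=1/48$ satisfies*

$$R\,L(T)\ge\frac{(T/4)^{1/M}-1}{96}\qquad\text{for all }T.$$

*Proof.* See Suppl. sect. 6.1.8. $\square$

Some chaotic systems are excluded too. Katok (1980) constructed smooth systems, in which a hyperbolic map sets the speed of a second flow, that have the Kolmogorov property but are not Bernoulli. They have no nontrivial rotation factor, so they violate (d). When fully observed, they lie at positive $\bar d$ distance from the set of all networks with non-exploding gradients.

### 4.3 Manifold attractors

Call a PLRNN a *manifold attractor network* if its memory units obey exactly $z_{i,t}=z_{i,t-1}$, and its other units contract uniformly for each fixed memory state. This is the globally contracting case of Theorem 2 of Schmidt et al., with process noise allowed outside the memory units.

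**Corollary 3.** *The $\bar d$ limits of stationary manifold attractor networks are exactly the processes in $\mathcal C_{\{1\}}$. These include all countable mixtures of Bernoulli processes, and every ergodic one is Bernoulli.*

*Proof.* See Suppl. sect. 6.1.8. $\square$

Such networks can therefore reconstruct several coexisting Lorenz attractors, but not a cycle of period two. Allowing rotations in the memory subsystem closes the entire gap to arbitrary RNNs with non-exploding gradients.

## 5 Conclusions

For stationary generation measured in $\bar d$, the cost of non-exploding gradients can be stated exactly. The target must be a code of white noise and of oscillators with fixed frequencies. Hyperbolic chaos meets this condition, while the shear in (9) does not. Every target that meets it can be reconstructed by a linear memory subsystem and one ReLU layer.

Our networks are not claimed to reproduce the target's Lyapunov exponents or its response to interventions. We give no rate for their size as $\varepsilon\to0$, and we do not treat external inputs. Efficient constructions, and the corresponding classification under polynomial gradient growth, remain open.

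## 6 Appendix

### 6.1 Supplementary text

#### 6.1.1 Tools

We use basic ergodic theory as in Glasner (2003). Joinings that share a process can be glued, conditionally independently over that process. A process has *zero entropy* if all its finite-valued codes have entropy rate zero. This property passes to joinings. Oscillator banks have it, since they evolve by an isometry of a compact metric space. Optimal couplings are always chosen measurably in their parameters (Villani, 2009, Cor. 5.22).

We also use the following results. Only (H) is needed for the equivalence of (a), (b) and (c).

- **(H)** Networks with one hidden layer and a bounded nonconstant activation are dense in $L^2(\nu)$, for every finite measure $\nu$ on $\mathbb R^d$ (Hornik, 1991). Taking the activation $\phi(s)-\phi(s-1)$, bounded ReLU networks with one hidden layer are dense.
- **(O)** All Bernoulli flows of infinite entropy are isomorphic (Ornstein, 1974; Ornstein & Weiss, 1991). The shift flow on Brownian increments is one of them, and so is its product with any Bernoulli flow. Hence every Bernoulli flow is a factor of it.
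- **(T)** Consider the products of an ergodic zero-entropy system and a Bernoulli shift of finite entropy, with trivial factors allowed. Up to isomorphism, this class is closed under factors (Thouvenot, 1975b) and under $\bar d$ limits of processes on a fixed finite alphabet (Shields & Thouvenot, 1975).

**Lemma 1.** *Let $\Psi_1,\dots,\Psi_T$ be random locally Lipschitz maps on an open ball. Suppose $\frac1T\sum_t\mathbb E\|\partial\Psi_t/\partial z\|\le L$ at Lebesgue-almost every point. Then $\frac1T\sum_t\mathbb E\|\Psi_t(z)-\Psi_t(z')\|\le L\|z-z'\|$ for all $z,z'$ in the ball.*

*Proof.* Convolve each $\Psi_t$ with a smooth probability density of small support. The derivative bound then holds at every point of the segment $[z,z']$. Integrate along the segment, shrink the support, and apply Fatou's lemma. $\square$

**Lemma 2.** *Let $(X,Z,\Xi)$ be jointly stationary. Suppose that $X$ has zero entropy and that each $\xi_t$ is independent of $(z_s,\xi_s)_{s<t}$. Then $(\xi_t)_{t\ge1}$ is independent of $(X,z_0)$. In particular, white noise and a zero-entropy process are independent in every joining.*

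*Proof.* Fix $T$ and finite-valued measurable functions $\alpha,\beta,\chi$. Put

$$P_k=\big(\alpha(z_{(k+1)T}),\ \beta(\xi_{kT+1:(k+1)T})\big),\qquad V_k=\chi\big((x_{kT+s})_{s\in\mathbb Z}\big).$$

The entropy rate $h(V)$ is zero, so Pinsker's formula gives

$$H(P_0\mid P_{<0},V)=h(P,V)-h(V)\ge h(P)=H(P_0\mid P_{<0}).$$

Thus $P_0$ and $V$ are conditionally independent given $P_{<0}$. The component $\beta(\xi_{1:T})$ of $P_0$ is independent of $P_{<0}$. It is therefore independent of $(P_{<0},V)$, which includes $(\alpha(z_0),\chi(X))$. Since $T,\alpha,\beta,\chi$ are arbitrary, the first claim follows. For the second, take $Z$ constant and move the time origin to $-\infty$. $\square$

#### 6.1.2 Extracting the oscillators

Let $Z$ be a stationary Markov chain in $\mathbb R^M$ with marginal $\mu$. Let $P^n_z$ be the law of its next $n$ states when started at $z$. Let $\Delta_n(z,z')$ be the optimal transport cost between $P^n_z$ and $P^n_{z'}$ for the metric $\rho_n$, and define

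$$D(z,z')=\limsup_{n\to\infty}\Delta_n(z,z').$$

This is a Borel pseudometric bounded by $1$.

Let $(z_1,z_1')$ be any coupling of the first steps from $z$ and $z'$. Coupling the next $n$ steps optimally gives $(n+1)\Delta_{n+1}(z,z')\le1+n\,\mathbb E\Delta_n(z_1,z_1')$. By the reverse Fatou lemma,

$$D(z,z')\le\mathbb E\,D(z_1,z_1'). \tag{10}$$

**Proposition 1.** *Suppose that, for $\mu$-almost every $z$,*

$$D(z,z')\to0\quad\text{as }z'\to z. \tag{11}$$

*Then $Z$ is a $\bar d$ limit of processes in $\mathcal C$.*

*Proof. Step 1: $D$ is conserved.* Let $Z'$ be an independent copy of $Z$, and put $D_t=D(z_t,z_t')$. By (10), $D_0\le\mathbb E[D_1\mid z_0,z_0']$. Both sides have the same mean by stationarity, so they are equal. Consequently

$$\mathbb E(D_1-D_0)^2=\mathbb ED_1^2-\mathbb ED_0^2=0 .$$

*Step 2: the bank.* Let $\Omega$ be the path space of $Z$, with shift $\vartheta$. By Step 1, the bounded symmetric kernel $D(z_0(\omega),z_0(\omega'))$ is invariant under $\vartheta\times\vartheta$. Its integral operator on $L^2(\Omega)$ is compact and self-adjoint, and commutes with the unitary operator $g\mapsto g\circ\vartheta$.

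Each eigenspace of the integral operator with nonzero eigenvalue is finite-dimensional. It therefore has an orthonormal basis of eigenfunctions of $\vartheta$. Hence, in $L^2(\Omega\times\Omega)$,

$$D(z_0(\omega),z_0(\omega'))=\sum_jc_j\,e_j(\omega)\overline{e_j(\omega')},\qquad e_j\circ\vartheta=\lambda_je_j. \tag{12}$$

The variables $u_{j,t}=\lambda_j^te_j/(1+|e_j|)$ form an oscillator bank $U$, which is a code of $Z$.

For every $s$, the bank is measurable with respect to $z_{\le s}$, up to null sets. Indeed, approximate $e_j$ in $L^2$ by a function $g$ of finitely many states. Then $\lambda_j^n\,g\circ\vartheta^{-n}$ approximates $e_j$ equally well, and it depends only on $z_{\le s}$ when $n$ is large.

*Step 3: resampling the state.* By (12) and Fubini's theorem, for $\mu$-almost every $a$ the variable $D(z_0,a)$ is almost surely a function of $u_0$. Take a set of full measure whose points have this property and satisfy (11). Let $\{a_i\}$ be a countable subset that is dense in it for the Euclidean metric. By (11), $\inf_iD(z_0,a_i)=0$ almost surely.

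Let $\mu_u$ be the conditional law of $z_0$ given $u_0=u$. Draw $\tilde z_0$ from $\mu_{u_0}$ with fresh randomness. Then $D(\tilde z_0,a_i)=D(z_0,a_i)$ almost surely for all $i$, so

$$D(z_0,\tilde z_0)\le2\inf_iD(z_0,a_i)=0 .$$

Bounded convergence gives $\kappa_n:=\mathbb E\Delta_n(z_0,\tilde z_0)\to0$.

*Step 4: independent blocks.* Independently of $Z$, mark each time with probability $1/\ell$, independently of the other times. Consecutive marks $s<s+n$ delimit a *block* $(s,s+n]$. On each block, use fresh randomness to do the following. First draw $\tilde z_s$ from $\mu_{u_s}$. Then, given $z_{s+1:s+n}$, draw $\hat z_{s+1:s+n}$ according to an optimal coupling of $P^n_{z_s}$ and $P^n_{\tilde z_s}$.

This defines a joining of $Z$ with a process $\hat Z$. Let $n_0$ be the length of the block containing time $0$. Given $n_0$, the position of $0$ in that block is uniform. Also $n_0\to\infty$ in probability as $\ell\to\infty$. Therefore

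$$\mathbb E\rho(z_0,\hat z_0)=\mathbb E\kappa_{n_0}\to0 .$$

It remains to identify the law of $\hat Z$. Condition on the marks, on $z_{\le s}$, and on the randomness used in earlier blocks. These determine $U$, by Step 2, and all earlier blocks of $\hat Z$. By the Markov property, the next block of $\hat Z$ has conditional law $\int P^n_z\,\mu_{u_s}(dz)$.

Thus, given $U$ and the marks, the blocks of $\hat Z$ are independent with these laws. Such a process can be generated from $U$, the marks, and one independent uniform variable per time. Hence $\hat Z\in\mathcal C$. $\square$

#### 6.1.3 Closure under limits

To pass to a limit, we must realize successive approximations as codes of the same noise. The next lemma makes this possible.

**Lemma 3.** *Let $(U,V,\zeta)$ be jointly stationary. Assume that $U$ is a bank, $V$ is finite-valued, and $\zeta$ is i.i.d. uniform on a finite set $\mathcal A$ and independent of $U$. Let $\eta$ be i.i.d. uniform on $[0,1]$ and independent of $(U,V)$. For all $m$ and $\delta>0$, there is a code $\zeta'$ of $(U,V,\eta)$ such that:*

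1. *$\zeta'$ is i.i.d. uniform on $\mathcal A$ and independent of $U$;*
2. *the laws of $(u_0,v_0,\zeta'_{-m:m})$ and $(u_0,v_0,\zeta_{-m:m})$ differ by less than $\delta$ in total variation.*

*Proof.* All entropies in this proof are conditional on $U$. Put $H_n=H(v_{1:n})$. By subadditivity, $h=\lim H_n/n=\inf H_n/n$. Given $\gamma>0$, choose $C$ with $H_n\le n(h+\gamma)+C$ for all $n$.

Split $\eta$ into three independent uniform white noises. Use the first to mark times with probability $1/\ell$. Use the second to draw, independently on each block $I$, a word $\zeta^*_I$ from the conditional law of $\zeta_I$ given $(U,v_I)$.

Given the marks, $(U,v_I,\zeta^*_I)$ has the law of $(U,v_I,\zeta_I)$. The window $[-m,m]$ lies in a single block with probability at least $1-2m/\ell$. Hence $\zeta^*$ satisfies property 2 with error at most $2m/\ell$.

Next we show that $\zeta^*$ has almost full entropy. Fix the marks, and let $J$ be a union of $k$ consecutive blocks $I$. Then

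$$\begin{aligned}
H(\zeta^*_J)&=H(v_J)+H(\zeta^*_J\mid v_J)-H(v_J\mid\zeta^*_J)\\
&\ge|J|h+\sum_I\big[H(\zeta_I\mid v_I)-H(v_I\mid\zeta_I)\big]\\
&=|J|h+\sum_I\big[\,|I|\log|\mathcal A|-H_{|I|}\big]\\
&\ge|J|\big(\log|\mathcal A|-\gamma\big)-Ck .
\end{aligned}$$

Take $J$ to be the union of the blocks contained in $[1,T]$. Then $\mathbb E|J|/T\to1$ and $\mathbb Ek\le T/\ell$. Average over the marks, and use that conditioning on them can only lower entropy. Dividing by $T$ and letting $T\to\infty$ gives

$$H(\zeta^*_0\mid\zeta^*_{<0})\ge\log|\mathcal A|-\gamma-C/\ell .$$

Let $\pi_t$ be the conditional law of $\zeta^*_t$ given $(U,\zeta^*_{<t})$. By Pinsker's inequality, its expected total variation distance from the uniform law is at most $\sqrt{(\gamma+C/\ell)/2}$. Use the third noise at time $t$ to change $\zeta^*_t$ into $\zeta'_t$, according to a maximal coupling of $\pi_t$ with the uniform law.

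Given $U$, $\zeta^*_{<t}$, and the third noise before time $t$, the symbol $\zeta'_t$ is exactly uniform. These data determine $\zeta'_{<t}$, so property 1 holds. The error in property 2 is at most

$$2m/\ell+(2m+1)\sqrt{(\gamma+C/\ell)/2}.$$

Choose $\gamma$ small, and then $\ell$ large. $\square$

**Proposition 2.** *Each class $\mathcal C_\Gamma$, and in particular $\mathcal C$, is closed under $\bar d$ limits of processes in $\mathbb R^N$.*

*Proof.* Let $X^n\in\mathcal C_\Gamma$ satisfy $\bar d(X^n,X)<2^{-n}$. Every white noise is a code of uniform white noise. By truncation, martingale convergence and quantization, we may therefore assume that

$$x^n_t=f_n\big(u^n_t,\zeta^n_{t-m_n:t+m_n}\big),$$

where $f_n$ has finite range and $\zeta^n$ is i.i.d. uniform on a finite set.

Glue joinings over $X$, so that $X$ and all $(U^n,\zeta^n)$ are jointly stationary with $\mathbb E\rho(x^n_0,x_0)<2^{-n}$. Together the $U^n$ form one bank $U$ with frequencies in $\Gamma$. By Lemma 2, each $\zeta^n$ is independent of $U$.

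On a new probability space, take $U$ and independent uniform white noises $\eta^1,\eta^2,\dots$. We construct codes $\tilde X^n$ of $(U,\eta^1,\dots,\eta^n)$ such that $(U,\tilde X^n)$ has the law of $(U,X^n)$. For $n=1$, generate $\zeta^1$ from $\eta^1$.

Given $\tilde X^n$, apply Lemma 3 to $(U,X^n,\zeta^{n+1})$ with $m=m_{n+1}$ and $\delta=2^{-n}$. Evaluate the resulting code on $(U,\tilde X^n,\eta^{n+1})$ to obtain $\zeta'$. Define $\tilde X^{n+1}$ by applying $f_{n+1}$ to $(U^{n+1},\zeta')$. Property 1 gives the required joint law with $U$. Property 2 gives

$$\mathbb E\rho(\tilde x^n_0,\tilde x^{n+1}_0)\le\mathbb E\rho(x^n_0,x^{n+1}_0)+2^{-n}<3\cdot2^{-n}.$$

These bounds are summable, so $\tilde x^n_t$ converges almost surely for every $t$. The limit is a code of $U$ and the white noise $(\eta^1_t,\eta^2_t,\dots)_t$. Its finite-dimensional laws are the limits of those of $X^n$, and hence are those of $X$. $\square$

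#### 6.1.4 Realization by a PLRNN

**Lemma 4.** *Let $u_t=Qu_{t-1}$ be a finite, nonempty bank in real coordinates. Let*

$$r_t=A_qr_{t-1}+C\gamma_t$$

*be stationary, where $A_q$ is diagonal with entries in $(0,1)$, and $(\gamma_t)$ is standard Gaussian white noise independent of $U$. Suppose $\|C\|\le K_0$ and $\mathbb E\|r_0\|^2\le K_0$. Let $g(u,r)=B_0\phi(V_1u+V_2r+b)$ be bounded.*

*For every $\varepsilon>0$, there is a stationary layered PLRNN with these $Q$ and $A_q$ that satisfies (7), has non-exploding gradients, and has $\mathbb E\|y_{t+1}-g(u_t,r_t)\|^2<\varepsilon$. Its integrators have parameters*

$$W_q=\alpha C,\qquad h_q=\alpha\big(c(I-A_q)\mathbf 1-\bar c\,C\mathbf 1\big). \tag{13}$$

*The scalars $\alpha,c,\bar c$ and the parameters $W_p,h_p,B$ depend only on $g$, $K_0$ and $\varepsilon$. Both $\|W_q\|$ and $\|W_p\|$ may be taken arbitrarily small.*

*Proof.* For $c>0$, let $n_{t-1}=c\mathbf 1+\gamma_t$. Let $\bar c$ be the common mean of the coordinates of $\phi(n_t)$. Let $r'$ be the stationary solution of

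$$r'_t=A_qr'_{t-1}+C\big(\phi(n_{t-1})-\bar c\mathbf 1\big).$$

The coordinates of $\phi(n_{t-1})-\bar c\mathbf 1-\gamma_t$ are i.i.d. and centered. Their variance $v(c)$ tends to $0$ as $c\to\infty$. They pass through the same linear filter as $\gamma$, so

$$\mathbb E\|r'_t-r_t\|^2=v(c)\,\mathbb E\|r_0\|^2\le v(c)K_0 .$$

For $\alpha,\beta>0$, set $o_t=u_t+2\cdot\mathbf 1$, $q_t=\alpha(r'_t+c\mathbf 1)$, $B=B_0/\beta$, and

$$p_{t+1}=\beta\Big[V_1\big(\phi(o_t)-2\cdot\mathbf 1\big)+V_2\big(\phi(q_t)/\alpha-c\mathbf 1\big)+b\Big].$$

These variables obey (5) and (13), with $W_p=\beta(V_1,V_2/\alpha)$. The output is $y_{t+1}=g(u_t,\max\{r'_t,-c\})$, with a coordinatewise maximum. This maximum differs from $r'_t$ with probability at most $\mathbb E\|r'_t\|^2/c^2$. Since $g$ is bounded and Lipschitz, the mean squared error tends to $0$ as $c\to\infty$, at a rate depending only on $g$ and $K_0$. Fix $c$ accordingly.

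Now compare two states in $\mathcal O$ that differ by $\delta z$ at time $t$, under the same later noise. For $k\ge1$,

$$\delta n_{t+k}=0,\qquad\delta o_{t+k}=Q^k\delta o_t,\qquad\delta q_{t+k}=A_q^k\delta q_t+A_q^{k-1}W_q\,\delta\phi(n_t),$$

and $\|\delta p_{t+k}\|\le\|W_p\|\,\|\delta(o,q)_{t+k-1}\|$. Therefore

$$\|\delta z_{t+k}\|\le(1+\alpha K_0)(1+\|W_p\|)\,\|\delta z\| .$$

Choose $\alpha$ small, and then $\beta$ small. This gives (2). The same computation for tangent vectors gives the upper bound in (7). The lower bound holds because the Jacobian contains the orthogonal block $Q^k$. $\square$

#### 6.1.5 Proof of Theorem 1

*(a) ⇒ (c).* The latent process $Z$ of a network is a stationary Markov chain. Driving two copies with the same noise, (2) gives $D(z,z')\le\delta+L\|z-z'\|$ for $z'$ near $z$. Since $\delta$ is arbitrary, (11) holds. Propositions 1 and 2 give $Z\in\mathcal C$. The output is a code of $Z$, so it also lies in $\mathcal C$. A second application of Proposition 2 gives $X\in\mathcal C$.

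*(c) ⇒ (b).* By truncation, it suffices to approximate a square-integrable $X$ in mean square. We may take the noise to be scalar and standard Gaussian, and write $x_0=f(u_0,\Xi)$. By martingale convergence, $x_0$ is close in $L^2$ to a function of $(u_0,\xi_{\le m})$ when $m$ is large. Put

$$r_{j,t}=\sum_{s\ge0}a_j^s\,\xi_{t+m-s},\qquad a_j=\frac1{j+1},\quad j\ge1 .$$

The sequences $(a_j^s)_{s\ge0}$ span a dense subspace of $\ell^2$. Indeed, a sequence orthogonal to all of them defines a power series on the unit disc whose zeros accumulate at $0$. Hence the $r_{j,0}$ generate the same $\sigma$-field as $\xi_{\le m}$, up to null sets.

By martingale convergence again, $x_0$ is close to a function of finitely many coordinates of $u_0$ and $r_0$. By (H), this function may be taken to be a bounded ReLU network $g$ with one hidden layer. By stationarity, $g(u_t,r_t)$ approximates $x_t$ equally well for all $t$.

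Since $r_{j,t}=a_jr_{j,t-1}+\xi_{t+m}$, Lemma 4 applies, after adding a constant oscillator if the bank is empty. Pairing $x_t$ with $y_{t+1}$ gives the required joining. Apart from $1$, the network uses only frequencies of the original bank.

*(b) ⇒ (a).* The set $\mathcal O$ is open and convex, so (7) implies (2).

*(d) ⇒ (c).* The characters of the group form an oscillator bank that generates the rotation, and a Bernoulli shift is generated by white noise.

*(c) ⇒ (d).* Let $X$ be ergodic with finite entropy. The periodic case is immediate, so assume $X$ is aperiodic. Decomposing $U$ into ergodic components writes the law of $X$ as a mixture of stationary laws. By ergodicity, almost all of them equal the law of $X$. We may therefore assume that $U$ is ergodic.

By Krieger's generator theorem, $X$ is isomorphic to a finite-valued code of itself. This code is a $\bar d$ limit of codes of $(U,\zeta^n)$, where the $\zeta^n$ are finite quantizations of $\Xi$. The two parts of (T) show that $X$ is isomorphic to the product of a zero-entropy system $E$ and a Bernoulli shift.

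Regard $E$ as a code of $(U,\Xi)$. The pair $(E,U)$ has zero entropy, so it is independent of $\Xi$ by Lemma 2. For any bounded function $e$ of $E$, it follows that

$$e=\mathbb E[e\mid U,\Xi]=\mathbb E[e\mid U].$$

Thus $E$ is a factor of $U$ and has discrete spectrum. By the Halmos–von Neumann theorem, it is an ergodic rotation of a compact abelian group. $\square$

#### 6.1.6 Proof of Theorem 2

By (O), each $\Theta^i$ is a factor of the product of a linear torus flow and the shift on the increments of a Brownian motion $w^i$. Take these products independent over $i$. Write the torus coordinates as oscillators $u^i(s)$, adding a constant oscillator to each group.

By martingale convergence, $f$ is close in $L^2$ to a function of the $u^i(0)$ and of the Brownian increments before some time $m$. Put

$$r^i_j(s)=\int_{-\infty}^{s+m}e^{-j(s+m-s')}\,dw^i(s'),\qquad j\ge1 .$$

The functions $e^{-js}$ span a dense subspace of $L^2(0,\infty)$, by the substitution $x=e^{-s}$ and the Weierstrass theorem. Hence the $r^i_j(0)$ generate those increments. Martingale convergence and (H) give a number $J$ and a bounded ReLU network $g$ with one hidden layer such that

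$$\mathbb E\big\|f(v_1,\dots,v_k)-g\big((u^i(0),r^i(0))_{i\le k}\big)\big\|^2<\varepsilon/4,\qquad r^i=(r^i_1,\dots,r^i_J).$$

The $k$ groups are independent, and each is stationary. The same bound therefore holds when group $i$ is evaluated at time $t/\tau_i$, for any $t$ and $\tau$.

The sampled filters satisfy the exact recursion

$$r^i(t/\tau_i)=\operatorname{diag}\big(e^{-j/\tau_i}\big)_{j\le J}\ r^i\big((t-1)/\tau_i\big)+C_i\gamma^i_t,$$

where the $\gamma^i$ are independent standard Gaussian white noises. Here

$$\|C_i\|_F^2=\sum_{j\le J}\int_0^{1/\tau_i}e^{-2js}\,ds\le\frac J{\tau_i},\qquad\mathbb E\|r^i(0)\|^2=\sum_{j\le J}\frac1{2j}.$$

Thus Lemma 4 applies with tolerance $\varepsilon/4$, and with $g$ and $K_0$ independent of $\tau$. The total mean squared error is less than $\varepsilon$, and $M,W_p,h_p,B$ do not depend on $\tau$.

Let $I_i$ consist of the oscillators and integrators of group $i$. Their rotation angles and leaks are $O(1/\tau_i)$, and so are the oscillator biases. By (13), the input weights and biases of the integrators are $O(\tau_i^{-1/2})$. All implied constants are independent of $\tau$. Hence $\mathrm L_{\rm reg}(I_i)\le K/\tau_i$. $\square$

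#### 6.1.7 Proof of Theorem 3

Take a joining with $\mathbb E\rho(x_0,y_0)<\varepsilon$, and extend it by gluing to a joining of $X$ with $(Z,\Xi)$. Write $Y(z,\xi)$ for the first $T$ outputs from state $z$ under noise $\xi=\xi_{1:T}$.

We may assume $L(T)<\infty$. Fix $L>L(T)$. By the usual volume bound, $\mathcal B$ has an $(\varepsilon/L)$-net $\{a_i\}\subset\mathcal B$ with at most $(1+2RL/\varepsilon)^M$ points.

The noise $\xi$ is independent of $z_0$. On the event $z_0\in\mathcal B$, Lemma 1 therefore shows that moving $z_0$ to the nearest net point changes the outputs by at most $\varepsilon$ in expected $\rho_T$. The event $z_0\notin\mathcal B$ has probability at most $\varepsilon$. Hence

$$\mathbb E\min_i\rho_T\big(x_{1:T},Y(a_i,\xi)\big)<3\varepsilon .$$

By Lemma 2, $\xi$ is independent of $X$. The same inequality thus holds for some fixed value of $\xi$. It follows that $S_T(3\varepsilon)\le(1+2RL/\varepsilon)^M$. Letting $L\downarrow L(T)$ gives (8). $\square$

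#### 6.1.8 Proofs of the corollaries

*Corollary 1.* The systems in item 1 are isomorphic to a Bernoulli shift times a finite rotation (Ledrappier, 1984). The Lorenz flow is Bernoulli (Luzzatto et al., 2005, Theorem 2 and Section 2). The systems in item 3 are codes of oscillator banks.

For item 4, use a maximal coupling in (10). This bounds $D(z,z')$ by the total variation distance between $\mathcal N(f(z),\Sigma)$ and $\mathcal N(f(z'),\Sigma)$, which tends to $0$ as $z'\to z$. Propositions 1 and 2 then apply.

For item 5, combine independent copies of the banks and noises, and add one oscillator with $\lambda=1$ whose value selects the component. In every case $X\in\mathcal C$, and Theorem 1 applies. $\square$

*Corollary 2.* The map (9) is an affine torus map with unipotent linear part, so it has zero entropy. The phase difference of two orbits is $\delta\psi_0+t\,\delta\omega$, where we take $|\delta\omega|\le\pi$. On the unit circle,

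$$\rho(x,x')\ge\|x-x'\|^2/4=(1-\cos\delta\psi)/2 .$$

If two orbits both lie within $1/8$ of a given sequence in $\rho_T$, then

$$\frac12\le\frac1T\sum_{t=1}^T\cos(\delta\psi_0+t\,\delta\omega)\le\frac1{T|\sin(\delta\omega/2)|}\le\frac\pi{T|\delta\omega|}.$$

So the values of $\omega_0$ for all such orbits lie in an arc of length at most $4\pi/T$. This event has probability at most $2/T$.

If a family of sequences has expected error at most $1/16$, Markov's inequality shows that their $1/8$-neighborhoods cover probability at least $1/2$. Therefore $S_T(1/16)\ge T/4$. Now apply (8). $\square$

*Corollary 3.* In a manifold attractor network, the memory state is constant in time, and hence independent of the noise. Reset the other units to zero at time $t-n$. By contraction and stationarity, the resulting state at time $t$ converges in probability to $z_t$ as $n\to\infty$. Thus $Z$ is a code of the memory state and the noise. After encoding the memory state in the unit disc, this shows $Z\in\mathcal C_{\{1\}}$. By Proposition 2, all limits of outputs lie in $\mathcal C_{\{1\}}$.

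Conversely, for $X\in\mathcal C_{\{1\}}$ the construction in sect. 6.1.5 has $Q=I$ and $h_o=0$. Take $o$ as the memory units. For fixed $o$, the update of the other units has Lipschitz constant at most $\|A_q\|+\|W_q\|+\|W_p\|$. By Lemma 4, this can be made less than $1$.

Countable mixtures of Bernoulli processes lie in $\mathcal C_{\{1\}}$, by the argument for item 5 of Corollary 1. Finally, conditioning on the constant bank writes any member of $\mathcal C_{\{1\}}$ as a mixture of Bernoulli processes. If the member is ergodic, it equals one of them in law. $\square$
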